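# Buyback and Re-assignment with Discrete Concave Valuation Functions: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Workers arrive one by one and are assigned to firms with gross substitutes valuations; more generally, the value of a set of contracts is an M$^\natural$-concave function. We determine, up to logarithmic factors, how many contracts must be canceled in order to stay within a factor $1-\varepsilon$ of the optimum after every arrival. If unemployed workers may be hired later, a deterministic algorithm needs only $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ cancellations per arrival on average. If rejections and dismissals are final, as in the buyback problem, the bound is $O(\varepsilon^{-1/2}\log^2(2n/\varepsilon))$ for $n$ workers. For small $\varepsilon$ and large $n$, an average of $\Omega(\varepsilon^{-1/2})$ is necessary already for edge-weighted bipartite matching, where the previous upper bounds known to us are of order $1/\varepsilon$ or larger. For integer valuations with optimal value $V$, an exactly optimal allocation can be maintained with $O(V\log^2(2n))$ cancellations in total, which is also tight up to the logarithmic factor.

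Keywords: buyback problem, online matching with recourse, discrete concave function, gross substitutes valuation, valuated matroid intersection

## 1. Introduction

In the buyback problem, an employer decides online whom to hire and may dismiss a worker later. Fukuda, Shioura, and Tokuyama [10] studied this problem for discrete concave valuation functions. Their leading example values a set of workers by its best assignment to jobs. They point out that this model lets hired workers change jobs for free, and that an optimal solution can then be maintained whenever dismissals are also free.

Free re-assignment is a strong assumption, since a single arrival may move almost every employee to a new job. In this paper we ask how much re-assignment is really needed. We show that a relative loss of $\varepsilon$ requires about $\varepsilon^{-1/2}$ changes per arrival on average, and that this many suffice, up to logarithmic factors, for every M$^\natural$-concave valuation.

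### 1.1. Model of Buyback Problem with Re-assignment

Let $N=\{1,\dots,n\}$ be the set of workers, numbered in order of arrival, and put $N_t=\{1,\dots,t\}$. Worker $i$ brings a finite set $E_i$ of possible *contracts*. These sets are disjoint, and $E$ is their union. The valuation $v:2^E\to\mathbb R\cup\{-\infty\}$ is M$^\natural$-concave (see Section 2) and satisfies $v(\emptyset)=0$. It need not be monotone.

An *allocation of* $B\subseteq N$ is a set $X\subseteq\bigcup_{i\in B}E_i$ with $v(X)>-\infty$ and $|X\cap E_i|\le1$ for all $i$. We write $\partial X$ for the set of workers employed in $X$, and define

$$V(B)=\max\{v(X)\mid X\text{ is an allocation of }B\},\qquad V_t=V(N_t).$$

The model includes the following problems.

- **Gross substitutes markets** [14]. A contract is a pair $(i,j)$ of a worker and a firm, and $v(X)=\sum_j v_j(\{i\mid (i,j)\in X\})$. Each $v_j$ is a gross substitutes (GS) valuation, possibly restricted to sets of bounded size.
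- **Edge-weighted bipartite matching.** This is the case in which each firm has a single job.
- **Weighted matroid intersection.** Here $v$ is linear on the independent sets of a matroid, and the parts $E_i$ of a partition matroid arrive online.

At step $t$, an online algorithm can evaluate $v$ on subsets of $E_1\cup\dots\cup E_t$, and it must choose an allocation $S_t$ of $N_t$. We put $S_0=\emptyset$. The algorithm is *$(1-\varepsilon)$-competitive* if $v(S_t)\ge(1-\varepsilon)V_t$ for every $t$; for a randomized algorithm this is required in expectation. Its number of *cancellations* is

$$\sum_{t=1}^n|S_{t-1}\setminus S_t|.$$

Thus both a re-assignment and a dismissal count as one cancellation.

We distinguish two models. In the *recourse model* there is no further restriction. In the *buyback model*, a rejected or dismissed worker is lost, that is, $\partial S_t\subseteq\partial S_{t-1}+t$.

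### 1.2. Our Result

#### 1.2.1. Nearly Optimal Allocations

Our main result is the following.

**Theorem 1.1.** *Let $v$ be M$^\natural$-concave with $v(\emptyset)=0$, and let $0<\varepsilon<1$. There are deterministic $(1-\varepsilon)$-competitive online algorithms whose total number of cancellations is*

(i) $O\big(n\,\varepsilon^{-1/2}\log(2/\varepsilon)\big)$ *in the recourse model;*

(ii) $O\big(n\,\varepsilon^{-1/2}\log^2(2n/\varepsilon)\big)$ *in the buyback model.*

The algorithms run in polynomial time with a value oracle. They need no information about $n$ or the range of the values, and the bounds do not depend on that range. The exponent $1/2$ cannot be improved.

**Theorem 1.2.** *Let $0<\varepsilon\le10^{-4}$, and let $n\ge2\varepsilon^{-1/2}$ be even. There is an edge-weighted bipartite matching instance with $n$ workers on which every $(1-\varepsilon)$-competitive algorithm makes at least $n/(100\sqrt\varepsilon)$ cancellations in expectation. This holds in both models, even for a randomized algorithm that knows the instance in advance.*

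Hence, in the recourse model with an average budget of $K$ cancellations per arrival, the smallest achievable relative loss lies between $\Omega(1/K^2)$ and $O(\log^2K/K^2)$ as $K\to\infty$.

Discrete concavity is essential here. With two firms having monotone submodular valuations, $\Omega(1/\varepsilon)$ cancellations per arrival can be necessary (Proposition 6.1).

#### 1.2.2. Exactly Optimal Allocations

The same analysis applies to exact optimization.

**Theorem 1.3.** *Let $v$ be M$^\natural$-concave, with $v(\emptyset)=0$ and all finite values integers. Let $S_t$ be a maximum-value allocation of $\partial S_{t-1}+t$, chosen to cancel as few contracts as possible. Then $v(S_t)=V_t$ for all $t$, and the total number of cancellations is $O(V_n\log^2(2n))$.*

*Moreover, for all integers $h\ge1$ and $w\ge4$, there is a bipartite matching instance with $h+w-1$ workers and weights in $\{1,\dots,w\}$ on which maintaining an optimal allocation requires at least $V_n/4$ cancellations.*

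For unweighted problems we have $V_n\le n$. Theorem 1.3 then gives the known $O(n\log^2n)$ bounds for bipartite matching [3] and matroid intersection [6].

#### 1.2.3. Outline of the Approach

Our algorithm charges itself a fictitious fee $\varphi$ for each cancellation and otherwise acts greedily. Its loss is at most $\varphi n$. Since every cancellation is paid for by an increase in value, there are at most $V_n/\varphi$ cancellations. With $\varphi=\varepsilon V_n/n$, this gives the usual bound $n/\varepsilon$.

We show that the fees consume only a small part of the value. For this we compare the algorithm with a *crowded* market, which has no fees but contains $1+\theta$ units of each worker. Crowding reduces the value per unit by at most a $\theta$ fraction. On the other hand, discrete concavity implies that a newcomer's equilibrium salary in the market with fees is at least its salary in the crowded market, minus about $(\varphi/\theta)\log n$. Summing over the arrivals bounds the total fees by about $\theta V_n+(\varphi/\theta)\,n\log n$. Optimizing $\theta$ produces the square root.

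### 1.3. Related Work

The buyback problem was introduced by Babaioff et al. [1] and Constantin et al. [7]. Kawase et al. [13] treated unit cancellation costs under a matroid constraint, and Fukuda et al. [10] considered M$^\natural$-concave valuations. These papers charge only for dismissals. When re-assignment is forbidden, the greedy algorithm obtains half of the optimum for submodular valuations [15], and in particular for weighted matching with free disposal [8].

For unweighted bipartite matching in the recourse model, Bosek et al. [5] maintained a maximum matching with $O(n^{3/2})$ changes. Bernstein, Holm, and Rotenberg [3] proved that shortest augmenting paths make $O(n\log^2n)$ changes. Buchbinder et al. [6] extended this bound to unweighted matroid intersection by using market equilibria.

The papers [3, 6] are the closest to ours in technique. The idea that spare capacity forces geometric expansion, and hence short augmenting paths, appears there and in Gupta et al. [11]. Lemma 4.2 is a version of this idea for salaries in a valuated market. The square-root trade-off, which comes from balancing crowding against the fee, appears to be new.

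For $(1-\varepsilon)$-approximate weighted matching, the bounds that we know come from dynamic matching [2, 12, 21]. That setting allows arbitrary edge updates, and the bounds are of order $1/\varepsilon$ per update or larger. We know of no earlier bound of the form $o(1/\varepsilon)$ for arbitrary weights under one-sided arrivals.

Shin et al. [20] showed that, with a hard limit of $K$ re-assignments at each arrival, the best deterministic ratio for unweighted matching is $1-\Theta(1/K)$. Averaging over the arrivals is therefore important for Theorem 1.1. Llancamán and Soto [16] study limits on path lengths and on the re-assignments of individual vertices.

Favoring current contracts by a fixed margin is a standard device in salary adjustment, auction, and buyback algorithms [1, 4, 7, 14]. Postponing recomputation until the optimum has changed is standard in dynamic matching [12].

## 2. M$^\natural$-concave Functions and Equilibrium Salaries

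For $w:2^E\to\mathbb R\cup\{-\infty\}$, let $\operatorname{dom}w=\{X\mid w(X)>-\infty\}$. The function $w$ is *M$^\natural$-concave* [19] if $\operatorname{dom}w\neq\emptyset$ and, for all $X,Y\in\operatorname{dom}w$ and $e\in X\setminus Y$,

$$w(X)+w(Y)\le\max\Big[w(X-e)+w(Y+e),\ \max_{f\in Y\setminus X}\{w(X-e+f)+w(Y+e-f)\}\Big].$$

For real-valued functions this is equivalent to the GS condition [9]. The class is closed under adding affine functions, taking sums over disjoint ground sets, and imposing an upper bound on the cardinality [18].

We write $\chi_B$ for the characteristic vector of $B$, $p(X)=\sum_{e\in X}p_e$, and $a^+=\max\{a,0\}$. For $p\in\mathbb R^E$, let

$$\Pi_w(p)=\max_{X\subseteq E}\{w(X)-p(X)\},$$

and let $D_w(p)$ be the set of maximizers. We use three known facts.

**Proposition 2.1** (see [18, Chapters 6–8]). *Let $w$ and $g$ be M$^\natural$-concave.*

(i) *(Intersection theorem.) If $X\in\operatorname{dom}w\cap\operatorname{dom}g$ maximizes $w+g$, then $X\in D_w(p)\cap D_g(-p)$ for some $p\in\mathbb R^E$.*

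(ii) *(L$^\natural$-convexity of the conjugate.) For all $p,q\in\mathbb R^E$ and $\alpha\ge0$,*

$$\Pi_w(p)+\Pi_w(q)\ge\Pi_w\big(p\vee(q-\alpha\mathbf 1)\big)+\Pi_w\big((p+\alpha\mathbf 1)\wedge q\big),$$

*where $\vee$ and $\wedge$ denote the componentwise maximum and minimum.*

(iii) *(Local optimality.) A set $X\in\operatorname{dom}w$ belongs to $D_w(p)$ if and only if $w-p$ cannot be increased by adding, removing, or exchanging one element.*

A maximizer of $w+g$ can be found in polynomial time by valuated matroid intersection [17]. Every optimization problem solved by our algorithms has this form.

The next proposition is the monotonicity of demand that we need.

**Proposition 2.2.** *Let $w$ be M$^\natural$-concave, $X\in D_w(p)$, $Y\in D_w(q)$, and $\alpha\ge0$. Then*

$$\sum_{e\in Y}(q_e-p_e-\alpha)^+\le\sum_{e\in X}(q_e-p_e-\alpha)^+.$$

*Proof.* Put $z_e=(q_e-p_e-\alpha)^+$. Proposition 2.1 (ii) gives

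$$\Pi_w(p)+\Pi_w(q)\ge\Pi_w(p+z)+\Pi_w(q-z)\ge\Pi_w(p)-z(X)+\Pi_w(q)+z(Y).\qquad\square$$

For the analysis we allow fractional supplies of workers. Suppose that $\emptyset\in\operatorname{dom}w$, and let $x\in\mathbb R_+^N$. Define

$$F_w(x)=\max\big\{\mathbb E_{X\sim\mu}\,w(X)\ \big|\ \mathbb E_{X\sim\mu}|X\cap E_i|\le x_i\ (i\in N)\big\},\tag{2.1}$$

where $\mu$ ranges over the probability distributions on $\operatorname{dom}w$. A set $X$ here may contain several contracts of one worker.

Problem (2.1) is a feasible and bounded linear program. Hence $F_w$ is continuous, piecewise linear, concave, and nondecreasing. By duality,

$$F_w(x)=\min_{s\in\mathbb R_+^N}\{\Pi_w(\hat s)+\langle s,x\rangle\},\qquad\text{where }\hat s_e=s_i\text{ for }e\in E_i.\tag{2.2}$$

We call a minimizer in (2.2) a *salary vector* for $(w,x)$. Let $\mu$ be optimal in (2.1). By complementary slackness, $s\ge0$ is a salary vector if and only if

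$$\operatorname{supp}\mu\subseteq D_w(\hat s),\qquad\text{and}\qquad \mathbb E_\mu|X\cap E_i|=x_i\ \text{ whenever }s_i>0.\tag{2.3}$$

By (2.2), every salary vector is a supergradient of $F_w$ at $x$.

The following consequences of Proposition 2.1 are standard. Proofs are given in the Appendix.

**Proposition 2.3.** *Let $w$ be M$^\natural$-concave with $\emptyset\in\operatorname{dom}w$, and write $V_w(B)=F_w(\chi_B)$.*

(i) *$V_w(B)=\max\{w(X)\mid |X\cap E_i|\le\chi_B(i)\ (i\in N)\}$. In particular, $V_v=V$.*

(ii) *$V_w$ is nondecreasing and submodular. Hence, for $C\subseteq B\subseteq N$ and $Z\subseteq N$,*

$$V_w(B\cup Z)-V_w(C\cup Z)\le V_w(B)-V_w(C).\tag{2.4}$$

(iii) *For $t\notin B$, the function $\lambda\mapsto F_w(\chi_B+\lambda\chi_{\{t\}})$ is affine on $[0,1]$.*

(iv) *If all finite values of $w$ are integers, then $(w,x)$ has an integral salary vector for every $x\in\mathbb R_+^N$.*

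## 3. Our Online Algorithm

We first describe the algorithm for a fixed fee $\varphi>0$. For an allocation $S$, define

$$v_S(X)=v(X)-\varphi|S\setminus X|.$$

This differs from $v$ by an affine function, so it is M$^\natural$-concave. The algorithm processes an increasing sequence $B_0\subsetneq B_1\subsetneq\dots\subsetneq B_R$ of sets of workers. We call $A_r=B_r\setminus B_{r-1}$ the $r$-th *batch*.

**Algorithm M$^\natural$Fee**

**Step 0:** Let $X_0$ be an optimal allocation of $B_0$.

**Step 1:** For $r=1,\dots,R$, let $X_r$ maximize $v_{X_{r-1}}$ among the allocations of $B_r$. $\square$

**Proposition 3.1.**

(i) *For every $r$, the set $X_r$ maximizes $v_{X_r}$ among the allocations of $B_r$. Consequently, $v(X_r)\ge V(B_r)-\varphi|B_r|$.*

(ii) *The maximum in Step 1 is attained by an allocation of $\partial X_{r-1}\cup A_r$.*

*Proof.* Claim (i) is clear for $r=0$. For $r\ge1$ and any allocation $X$ of $B_r$, the choice of $X_r$ gives

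$$v(X)-v(X_r)\le\varphi\big(|X_{r-1}\setminus X|-|X_{r-1}\setminus X_r|\big)\le\varphi|X_r\setminus X|.$$

This proves (i), since $|X_r|\le|B_r|$.

For (ii), put $w=v_{X_{r-1}}$. By (i), we have $V_w(\partial X_{r-1})=V_w(B_{r-1})$. Then (2.4) and monotonicity give $V_w(\partial X_{r-1}\cup A_r)=V_w(B_r)$. $\square$

The right fee depends on the optimal value and on the number of relevant workers. We therefore restart M$^\natural$Fee whenever one of these changes scale. Put

$$L=\lceil\log_2(8/\varepsilon)\rceil,\qquad k_t=\lfloor\log_2V_t\rfloor,$$

with $k_t=-\infty$ if $V_t=0$. For $V_t>0$, define

$$W_t=\{i\le t\mid k_i>k_t-L\},\qquad\beta_t=\lfloor\log_2|W_t|\rfloor.$$

We call $W_t$ the *window*; it always contains $t$.

A *phase* is a maximal interval of steps with $V_t>0$ on which $(k_t,\beta_t)$ is constant. The sequence $k_t$ is nondecreasing, and $W_t=W_{t-1}+t$ while $k_t$ is unchanged. Hence each pair $(k,\beta)$ belongs to at most one phase. In that phase we use

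$$\varphi=\eta\,2^{k-\beta-1},\qquad\eta=\begin{cases}\varepsilon/4&\text{(recourse model)},\\ \varepsilon/(8(\beta+1)^2)&\text{(buyback model)}.\end{cases}$$

**Algorithm M$^\natural$RA**

**Step 0:** While $V_t=0$, set $S_t=U_t=\emptyset$.

**Step 1:** At each later step $t$, do the following.

[Case 1: $t$ opens a phase] Set $U_t=W_t$ in the recourse model, and $U_t=(\partial S_{t-1}\cap W_t)+t$ in the buyback model. Let $S_t$ be an optimal allocation of $U_t$.

[Case 2: $t$ does not open a phase] Set $U_t=U_{t-1}+t$.

- In the recourse model, let $t'$ be the last step at which the allocation was recomputed, counting Case 1 as a recomputation. If $V(U_t)<V(U_{t'})+\eta2^k$, keep $S_t=S_{t-1}$. Otherwise, recompute $S_t$ as a maximizer of $v_{S_{t-1}}$ among the allocations of $U_t$.
- In the buyback model, recompute $S_t$ as a maximizer of $v_{S_{t-1}}$ among the allocations of $\partial S_{t-1}+t$. $\square$

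The buyback version satisfies $\partial S_t\subseteq\partial S_{t-1}+t$ at every step. In both versions, the recomputations within a phase form a run of M$^\natural$Fee on the corresponding sets $U_t$. For the buyback version this follows from Proposition 3.1 (ii).

## 4. Analysis of Proposed Algorithm

### 4.1. Bounding the Number of Cancellations

The main estimate is the following.

**Lemma 4.1.** *Consider a run of* M$^\natural$Fee *with $|B_R|\le m$. For every $\theta\in(0,1]$,*

$$\sum_{r=1}^R|X_{r-1}\setminus X_r|\le\frac{\theta\,V(B_R)}{\varphi}+\frac{2\Lambda}{\theta},\qquad\text{where }\Lambda=\sum_{r=1}^R|A_r|\Big(2+\ln\frac m{|A_r|}\Big).$$

To prove it, we define the normalized value of the crowded market by

$$H_\theta(B)=\frac{F_v((1+\theta)\chi_B)}{1+\theta}.$$

Since $F_v$ is nondecreasing and concave with $F_v(0)=0$, we have

$$(1-\theta)V(B)\le\frac{V(B)}{1+\theta}\le H_\theta(B)\le V(B).\tag{4.1}$$

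The next lemma compares the salaries of newcomers in the crowded market and in the market with fees. Its proof is given in Section 4.4.

**Lemma 4.2.** *Let $A,B\subseteq N$ be disjoint, with $A\ne\emptyset$ and $|A\cup B|\le m$. Let $S$ be an allocation, $\varphi\ge0$, and $\theta,\lambda\in(0,1]$. Put $x=\chi_B+\lambda\chi_A$. If $s$ is a salary vector for $(v_S,x)$ and $s'$ is a salary vector for $(v,(1+\theta)x)$, then*

$$s'(A)-s(A)\le\frac{2\varphi|A|}{\theta}\Big(1+\ln\frac m{\lambda|A|}\Big).$$

*Proof of Lemma 4.1.* Fix $r$. Put $S=X_{r-1}$ and $x(\lambda)=\chi_{B_{r-1}}+\lambda\chi_{A_r}$. Consider the continuous piecewise linear functions

$$f(\lambda)=F_{v_S}(x(\lambda)),\qquad g(\lambda)=\frac{F_v((1+\theta)x(\lambda))}{1+\theta}\qquad(0\le\lambda\le1).$$

Propositions 2.3 (i) and 3.1 (i) give

$$f(0)=v(X_{r-1}),\qquad f(1)=v(X_r)-\varphi|X_{r-1}\setminus X_r|.$$

Also, $g(0)=H_\theta(B_{r-1})$ and $g(1)=H_\theta(B_r)$.

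Salary vectors are supergradients. Hence, for all but finitely many $\lambda$, we have $f'(\lambda)=s(A_r)$ and $g'(\lambda)=s'(A_r)$, where $s$ and $s'$ are as in Lemma 4.2. We integrate the inequality of that lemma, using $\int_0^1\ln(1/\lambda)\,d\lambda=1$, and obtain

$$v(X_r)-v(X_{r-1})-\varphi|X_{r-1}\setminus X_r|\ \ge\ H_\theta(B_r)-H_\theta(B_{r-1})-\frac{2\varphi|A_r|}{\theta}\Big(2+\ln\frac m{|A_r|}\Big).$$

Summation over $r$ yields

$$\varphi\sum_{r=1}^R|X_{r-1}\setminus X_r|\le\big[v(X_R)-H_\theta(B_R)\big]-\big[v(X_0)-H_\theta(B_0)\big]+\frac{2\varphi\Lambda}{\theta}.$$

By (4.1), the first bracket is at most $\theta V(B_R)$. The second bracket is nonnegative because $v(X_0)=V(B_0)$. Dividing by $\varphi$ proves the lemma. $\square$

### 4.2. Proof of Theorem 1.1

#### 4.2.1. Competitive Ratio

Put $O_t=N_t\setminus W_t$, and $O_t=N_t$ if $V_t=0$. These sets are initial segments of $N$ and grow with $t$. Suppose that $V_t>0$. If $O_t=N_i$ with $i\ge1$, then $k_i\le k_t-L$. Therefore

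$$V(O_t)\le2^{k_t-L+1}\le(\varepsilon/4)\,2^{k_t}.\tag{4.2}$$

In phase $(k,\beta)$ we have $|U_t|\le|W_t|<2^{\beta+1}$. By Proposition 3.1 (i), every recomputation step satisfies

$$v(S_t)\ge V(U_t)-\eta2^k.\tag{4.3}$$

We also use that $V$ is subadditive, which follows from Proposition 2.3 (ii) and $V(\emptyset)=0$.

*Recourse model.* Here $U_t=W_t$. By (4.3) and the rule for recomputation, $v(S_t)\ge V(W_t)-2\eta2^{k_t}$ at every step of a phase. Together with (4.2), this gives

$$V_t\le V(W_t)+V(O_t)\le v(S_t)+(3\varepsilon/4)\,2^{k_t}\le v(S_t)+\varepsilon V_t.$$

*Buyback model.* We must also account for the workers lost in earlier phases. Define

$$\Delta_t=V_t-V(U_t\cup O_t).$$

This is zero before the first phase. By (2.4), it does not increase within a phase.

Suppose that $t$ opens a phase. Then $U_t\cup O_t\supseteq(\partial S_{t-1}\cup O_{t-1})+t$. Two applications of (2.4) give

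$$\begin{aligned}V_t-V\big((U_{t-1}\cup O_{t-1})+t\big)&\le\Delta_{t-1},\\ V\big((U_{t-1}\cup O_{t-1})+t\big)-V\big((\partial S_{t-1}\cup O_{t-1})+t\big)&\le V(U_{t-1})-V(\partial S_{t-1}).\end{aligned}$$

Hence $\Delta_t\le\Delta_{t-1}+V(U_{t-1})-v(S_{t-1})$. The increase is zero for the first phase. For any later phase, (4.3) bounds it by the value $\eta2^k$ of the preceding phase.

Now $V_t\le\Delta_t+V(U_t)+V(O_t)$. Since each pair $(k,\beta)$ occurs at most once, (4.2) and (4.3) imply

$$V_t-v(S_t)\le\frac\varepsilon4\,2^{k_t}+\sum_{k\le k_t}\sum_{\beta\ge0}\frac{\varepsilon\,2^k}{8(\beta+1)^2}\le\frac{3\varepsilon}4\,2^{k_t}\le\varepsilon V_t.$$

#### 4.2.2. Number of Cancellations

For a phase $P$ with parameters $(k,\beta)$, let $a_P$ be its number of steps and put $m_P=2^{\beta+1}$. For fixed $k$, the sum of the numbers $m_P$ is at most four times the size of the last window with $k_t=k$. Each worker belongs to windows for at most $L$ values of $k$. Hence

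$$\sum_Pa_P\le n,\qquad\sum_Pm_P\le4Ln.\tag{4.4}$$

The opening step of a phase cancels only contracts held at the end of the preceding phase. All opening steps together therefore make at most $4Ln$ cancellations.

For the remaining steps of $P$, we apply Lemma 4.1 with $m=m_P$. Since $V(U_t)<2^{k+1}$ and $\varphi=\eta2^k/m_P$, these steps make at most

$$\frac{2\theta\,m_P}{\eta}+\frac{2\Lambda_P}{\theta}\tag{4.5}$$

cancellations, where $\Lambda_P$ is the value of $\Lambda$ for this run.

*Recourse model.* Each batch increases $V(U_t)$ by at least $\eta2^k$, so a phase has at most $2/\eta=8/\varepsilon$ batches. From $\ln z\le z$ we get

$$a\ln(m_P/a)\le a\ln(1/\varepsilon)+\varepsilon m_P\qquad(a>0).$$

It follows that $\Lambda_P\le a_P(2+\ln(1/\varepsilon))+8m_P$. With $\theta=\sqrt\varepsilon$, the quantity (4.5) is at most

$$\varepsilon^{-1/2}\big(24m_P+2a_P(2+\ln(1/\varepsilon))\big).$$

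Summing over the phases and using (4.4) proves part (i).

*Buyback model.* Put $M=\log_2(16n/\varepsilon)$. Then $M\ge\max\{4,L,\beta+1\}$ in every phase. All batches are single workers, so

$$\Lambda_P\le a_P(2+\ln m_P)\le2Ma_P.$$

Also, $1/\eta\le8M^2/\varepsilon$. By (4.4) and (4.5), the total number of cancellations is at most

$$4Mn+\frac{64\,\theta M^3n}{\varepsilon}+\frac{4Mn}{\theta}.$$

The choice $\theta=\sqrt\varepsilon/M$ gives $O(nM^2/\sqrt\varepsilon)$, which proves part (ii). $\square$

### 4.3. Proof of the Upper Bound in Theorem 1.3

For the analysis, put $\varphi=1/(n+1)$. Since $v$ is integer-valued, maximizing $v_{S_{t-1}}$ means maximizing $v$ first and then minimizing the number of cancellations. By Proposition 3.1 (ii), the algorithm of Theorem 1.3 is a run of M$^\natural$Fee with $B_t=N_t$. Proposition 3.1 (i) gives $v(S_t)>V_t-1$, and hence $v(S_t)=V_t$.

Write

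$$g_t=V_t-V_{t-1},\qquad d_t=|S_{t-1}\setminus S_t|,\qquad\kappa=2(1+\ln(2n)).$$

We claim that, for every $\theta\in(0,1]$,

$$|\{t\mid d_t>\kappa/\theta\}|\le2\theta V_n.\tag{4.6}$$

Fix $t$ and $\lambda\in(0,1)$, and put $x=\chi_{N_{t-1}}+\lambda\chi_{\{t\}}$. By Proposition 2.3 (iii), the salary of worker $t$ equals $g_t$ in every salary vector for $(v,x)$. It equals $g_t-\varphi d_t$ in every salary vector for $(v_{S_{t-1}},x)$. By Proposition 2.3 (iv), we may choose an integral salary vector $s'$ for $(v,(1+\theta)x)$.

We apply Lemma 4.2 with $m=n$ twice. With fee $0$, it gives $s'_t\le g_t$. With fee $\varphi$ and $\lambda\ge1/2$, it gives

$$s'_t\le g_t-\varphi(d_t-\kappa/\theta).$$

If $d_t>\kappa/\theta$, integrality then forces $s'_t\le g_t-1$ for $\lambda\ge1/2$.

Integration over $\lambda$ shows that $H_\theta(N_t)-H_\theta(N_{t-1})$ is always at most $g_t$, and is at most $g_t-1/2$ if $d_t>\kappa/\theta$. We sum over $t$ and use $H_\theta(N)\ge(1-\theta)V_n$. This proves (4.6).

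If $g_t=0$, then $d_t=0$. Hence at most $V_n$ steps have $d_t>0$. For each integer $h\ge\kappa$, we apply (4.6) with $\theta=\kappa/h$. We conclude that

$$\sum_{t=1}^nd_t=\sum_{h=0}^{n-1}|\{t\mid d_t>h\}|\le(\kappa+1)V_n+2\kappa V_n\sum_{h=1}^{n}\frac1h=O(V_n\log^2(2n)).\qquad\square$$

### 4.4. Proof of Lemma 4.2

Put $y=s'-s$, and define

$$T(\alpha)=\sum_{i\in N}x_i\,(y_i-\alpha)^+\qquad(\alpha\in\mathbb R).$$

We first show that $T$ decays geometrically:

$$(1+\theta)\,T(\alpha)\le T(\alpha-\varphi)\qquad(\alpha\ge0).\tag{4.7}$$

Let $\mu$ and $\mu'$ be optimal in (2.1) for $(v_S,x)$ and $(v,(1+\theta)x)$, respectively. Put $p=\hat s-\varphi\chi_S$ and $q=\hat s'$. Since

$$v_S(X)-\hat s(X)=v(X)-p(X)-\varphi|S|,$$

condition (2.3) gives $\operatorname{supp}\mu\subseteq D_v(p)$ and $\operatorname{supp}\mu'\subseteq D_v(q)$.

For $e\in E_i$, we have $y_i\le q_e-p_e\le y_i+\varphi$. We apply Proposition 2.2 to $X\sim\mu$ and $Y\sim\mu'$ and take expectations. This gives

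$$\sum_{i\in N}(y_i-\alpha)^+\,\mathbb E_{\mu'}|Y\cap E_i|\ \le\ \sum_{i\in N}(y_i+\varphi-\alpha)^+\,\mathbb E_\mu|X\cap E_i|.$$

The right-hand side is at most $T(\alpha-\varphi)$ by the feasibility of $\mu$. If $y_i>\alpha$, then $s'_i>s_i\ge0$, and (2.3) gives $\mathbb E_{\mu'}|Y\cap E_i|=(1+\theta)x_i$. The left-hand side therefore equals $(1+\theta)T(\alpha)$. This proves (4.7).

Since $\sum_ix_i\le m$, we have $T(-\varphi)\le T(0)+\varphi m$. Inequality (4.7) with $\alpha=0$ then gives $T(0)\le\varphi m/\theta$. Repeated use of (4.7) yields

$$T(\nu\varphi)\le(1+\theta)^{-\nu}\,\frac{\varphi m}{\theta}\qquad(\nu=0,1,2,\dots).$$

Choose

$$\nu=\left\lceil\frac{\ln(m/(\lambda|A|))}{\ln(1+\theta)}\right\rceil.$$

Since $x_i=\lambda$ for $i\in A$, we obtain

$$\lambda\sum_{i\in A}(y_i-\nu\varphi)\le T(\nu\varphi)\le\frac{\lambda|A|\varphi}{\theta}.$$

Thus $y(A)\le\varphi|A|(\nu+1/\theta)$. Finally, $\ln(1+\theta)\ge\theta/2$ and $1\le1/\theta$ imply

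$$\nu+\frac1\theta\le\frac2\theta\Big(1+\ln\frac m{\lambda|A|}\Big).\qquad\square$$

## 5. Lower Bounds

### 5.1. Proof of Theorem 1.2

We use an assortative matching instance. Let $n=2m$. There are jobs $1,\dots,m$, and assigning worker $i$ to job $j$ has value $ij$. Then $V_t\le2m^3$ for all $t$.

For $m\le t\le2m$, define the *rank* of worker $i\le t$ by $\rho_t(i)=i-t+m$. Put

$$s_i=\tfrac12\big(\rho_t(i)^+\big)^2,\qquad p_j=(t-m)j+\tfrac12j^2.$$

The slack $s_i+p_j-ij$ equals $\frac12(\rho_t(i)-j)^2$ if $\rho_t(i)\ge1$, and it is nonnegative otherwise. Assigning each worker of positive rank to job $\rho_t(i)$ has value $\sum_is_i+\sum_jp_j$. This sum therefore equals $V_t$.

Let $\pi_t(i)$ be the job of worker $i$ in $S_t$, with $\pi_t(i)=0$ if $i$ is unemployed. The loss $V_t-v(S_t)$ is at least the total slack of the matched pairs plus the sum of $s_i$ over the unemployed workers. Hence

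$$V_t-v(S_t)\ge\frac12\sum_{i=t-m+1}^{t}\big(\rho_t(i)-\pi_t(i)\big)^2.\tag{5.1}$$

Let $g=\lceil8m\sqrt\varepsilon\,\rceil$. The assumptions give $g\le9m\sqrt\varepsilon\le0.09m$. Consider two steps $t$ and $t+g$ in $[m,2m]$. There are $m-g$ workers who have arrived by step $t$ and have positive rank at both steps. The rank of each of them drops by $g$.

If such a worker has $\pi_t(i)=\pi_{t+g}(i)$, then it contributes at least $g^2/4$ to the sum of the right-hand sides of (5.1) at the two steps. The expected sum of the two losses is at most $4\varepsilon m^3$. The expected number of such workers is therefore at most $16\varepsilon m^3/g^2\le m/4$. So, in expectation, at least $m/2$ workers change their position between steps $t$ and $t+g$.

The interval $[m,2m]$ contains $\lfloor m/g\rfloor\ge1/(10\sqrt\varepsilon)$ consecutive intervals of length $g$. Each change of position requires a contract to be canceled or signed. If $C$ contracts are canceled in total, then at most $C+m$ are signed. Thus

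$$2\,\mathbb E\,C+m\ge\frac m{20\sqrt\varepsilon}.$$

Since $m\le m/(100\sqrt\varepsilon)$, we obtain $\mathbb E\,C\ge m/(50\sqrt\varepsilon)=n/(100\sqrt\varepsilon)$. $\square$

### 5.2. Proof of the Lower Bound in Theorem 1.3

There are jobs $0,1,\dots,h$. First, $h$ inner workers arrive. The $i$-th of them can take job $i-1$ or job $i$, with value $w$ in either case. Then $w-1$ outer workers arrive. The $r$-th of them has value $r$, and can take only job $0$ if $r$ is odd and only job $h$ if $r$ is even.

After the $r$-th outer arrival, the unique optimal matching employs all inner workers and the $r$-th outer worker. Each outer arrival after the first therefore moves all $h$ inner workers. The number of cancellations is at least

$$h(w-2)\ge(h+1)w/4\ge V_n/4.\qquad\square$$

## 6. Concluding Remarks

Theorem 1.1 (ii) can be combined with a cost $c$ for each dismissal. Suppose that every allocation has at most $m$ contracts, and that a number $\ell>c>0$ with $V_n\ge\ell m$ is known. Let $Q$ be the set of workers passed to M$^\natural$RA so far. Pass a new worker $t$ if $V(Q+t)-V(Q)\ge\sqrt{c\ell}$, and reject it otherwise.

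At the end we have $|Q|\le V(Q)/\sqrt{c\ell}$, and submodularity gives $V_n\le V(Q)+m\sqrt{c\ell}$. The final value minus the dismissal costs is therefore at least

$$\Big(\big(1-\sqrt{c/\ell}\big)^2-\varepsilon\Big)V_n,$$

and the number of re-assignments obeys Theorem 1.1 (ii). For small $c/\ell$, the loss due to dismissals has the order $\sqrt{c/\ell}$ found in [10, 13], with a larger constant.

The square-root bound does not extend to submodular valuations.

**Proposition 6.1.** *Let $0<\varepsilon\le1/24$ and $n\ge1/\varepsilon$. There is an instance with $n$ workers and two firms with weighted coverage valuations on which every $(1-\varepsilon)$-competitive algorithm makes $\Omega(n/\varepsilon)$ cancellations in expectation.*

*Proof.* Put $R=2\lfloor1/(24\varepsilon)\rfloor$ and $h=n-R$, so that $h\ge n/2$. Early workers $i=1,\dots,h$ arrive first, followed by late workers $r=1,\dots,R$.

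Firm $f\in\{0,1\}$ has a point $(i,r)$ of weight $2$ for every $i$ and every $r\equiv f\pmod2$. Firm $1$ also has a point $(i,*)$ of weight $1$ for every $i$. At the firm that employs it, early worker $i$ covers all points with first coordinate $i$. Likewise, late worker $r$ covers all points with second coordinate $r$.

Suppose that $t$ late workers have arrived. Placing each of them at the firm of its own parity never decreases the value of an allocation. Once this is done, the early workers contribute independently. Each contributes $1+2|\{r>t\mid r\text{ odd}\}|$ at firm $1$, and $2|\{r>t\mid r\text{ even}\}|$ at firm $0$. Firm $1$ is better by $1$ when $t$ is even, and firm $0$ is better by $1$ when $t$ is odd.

Hence the loss is at least the number of early workers who are not at the better firm. The optimum is at most $3hR$, so the expectation of this number is at most $3\varepsilon hR\le h/4$. Each late arrival thus moves at least $h/2$ early workers in expectation. The total is at least $hR/2=\Omega(n/\varepsilon)$. $\square$

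Two gaps remain. In the recourse model, our upper and lower bounds differ by a factor $O(\log(1/\varepsilon))$. In the buyback model, our upper bound also depends on $\log n$, so it improves on $1/\varepsilon$ only when $\varepsilon$ is below an inverse polylogarithm of $n$. We do not know whether this dependence on $n$ is necessary.

## Appendix A. Proof of Proposition 2.3

[Proof of (i)] Let $g(X)=0$ if $|X\cap E_i|\le\chi_B(i)$ for all $i$, and $g(X)=-\infty$ otherwise. This is the indicator function of a partition matroid, so it is M$^\natural$-concave. Let $X^*$ maximize $w+g$, and take $p$ from Proposition 2.1 (i).

Put $s_i=\max(\{0\}\cup\{p_e\mid e\in E_i\})$. Since $X^*$ maximizes $g+p$, we have $p(X^*)=s(B)$. Since $\hat s\ge p$, formula (2.2) gives

$$F_w(\chi_B)\le\Pi_w(\hat s)+s(B)\le\Pi_w(p)+p(X^*)=w(X^*).$$

The reverse inequality holds because the point mass at $X^*$ is feasible in (2.1).

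[Proof of (ii)] Monotonicity is clear. Let $s$ and $s'$ be salary vectors for $(w,\chi_B)$ and $(w,\chi_{B'})$. By (2.2) and Proposition 2.1 (ii) with $\alpha=0$,

$$\begin{aligned}V_w(B\cup B')+V_w(B\cap B')&\le\Pi_w(\hat s\wedge\hat s')+\Pi_w(\hat s\vee\hat s')+(s\wedge s')(B\cup B')+(s\vee s')(B\cap B')\\&\le\Pi_w(\hat s)+\Pi_w(\hat s')+s(B)+s'(B')\\&=V_w(B)+V_w(B').\end{aligned}$$

Taking $B'=C\cup Z$ and using monotonicity gives (2.4).

[Proof of (iii)] Put $u=V_w(B+t)-V_w(B)\ge0$ and $w'(X)=w(X)-u|X\cap E_t|$. By (i), we have $V_{w'}(B+t)\le V_w(B)$. An optimal distribution for $(w,\chi_B+\lambda\chi_{\{t\}})$ is feasible for $(w',\chi_{B+t})$. Hence

$$F_w(\chi_B+\lambda\chi_{\{t\}})-u\lambda\le V_w(B).$$

Concavity of $F_w$ gives the reverse inequality.

[Proof of (iv)] Let $\mu$ be optimal in (2.1), and let $s$ be a salary vector. By Proposition 2.1 (iii), the condition $X\in D_w(p)$ is a system of inequalities of the forms $p_e\le a$, $p_e\ge a$, and $p_e-p_f\le a$, with integers $a$. Rounding all coordinates down preserves each of them. Moreover, $\lfloor s_i\rfloor>0$ implies $s_i>0$. Thus $\lfloor s\rfloor$ satisfies (2.3) and is a salary vector. $\square$
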